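# Implicit Complexity Control in Re-weighted QuadBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk bound behind QuadBoost charges an ensemble of $n$ voters the complexity $n^{1-1/p}\|\alpha\|_p$, which suggests that $L_p$ regularization with $p>1$ requires early stopping. We determine what the algorithm does to this quantity when its voters are re-weighted after each round. On every sample and for every $1<p<\infty$, the complexity converges to the smallest $L_1$ norm $B$ of a least-squares fit. Its worst-case size along the way is $(1+o(1))B$ for $p<2$, exactly $B\sqrt{1+1/\lambda}$ for $p=2$ with penalty parameter $\lambda$, and of order $m^{1-2/p}$ for $p>2$ on $m$ examples. For classifiers of VC dimension $d$, the critical exponent is exactly $2+1/d$. A second transition occurs at $p=4$ for realizable problems with Rademacher complexity $O(m^{-1/2})$. Below it, no round overfits. Above it, the true error can rise from $0$ to $1/4$ and then fall again.

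## 1 Introduction

A boosting algorithm adds one voter per round, and its user must decide when to stop. Fortier-Dubois et al. [1] approached this decision through a risk bound whose complexity term is proportional to
$$\Phi_n=n^{1-1/p}\|\alpha\|_p ,$$
where $\alpha$ holds the weights of the $n$ voters. Because of the factor $n^{1-1/p}$, they advise limiting the size of the ensemble whenever $p>1$. They also introduce QuadBoost, a family of regularized boosting algorithms for the quadratic loss, and suggest re-weighting the voters already selected.

The norm $\|\alpha\|_p$, however, also depends on $n$. Can re-weighting shrink it fast enough to cancel the factor $n^{1-1/p}$? If the algorithm is never stopped, where does it go? And is $p=1$ the value at which its behaviour changes?

We answer these three questions. The mechanism is that a weight $w$ shared among $k$ copies of a voter incurs only the penalty $k^{1-p}|w|^p$. Greedy selection turns out to allocate copies in asymptotically optimal proportions, so every $L_p$ penalty with $1<p<\infty$ leads to a minimum $L_1$ norm solution. The value of $p$ decides how far the complexity can overshoot first. We give matching upper and lower bounds on this overshoot, and we find when it causes actual overfitting.

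Fully re-weighted boosting with $L_1$, $L_2$ and $L_\infty$ penalties was developed by Shen et al. [2] as a way of solving a fixed penalized problem. Small-step boosting without re-weighting follows the Lasso under a monotonicity condition [3], but can miss the minimum $L_1$ solution in general [4]. The fact that an optimally allocated quadratic penalty becomes an $L_1$ penalty goes back to Elfving [5] and Grandvalet [6]. Indeed, for $p=2$ our algorithm can be read as a sequential design method in the style of Wynn [7], and Mussmann [8] has bounded the approximation ratio of a related greedy design rule. Our contribution at $p=2$ is chiefly the exact overshoot. With no penalty, the algorithm is the orthogonal greedy algorithm [9], whose weights Siegel and Xu [10] showed can be arbitrarily large after three rounds. We know of no earlier limit theorem for general $p$, and of no earlier identification of the thresholds $2$, $2+1/d$ and $4$.

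## 2 A General Complexity Bound for Re-weighted Ensembles

Fix a sample of $m$ examples with labels in $\{-1,+1\}$. We identify functions with their values on the sample and put $\langle f,g\rangle=\frac1m\sum_k f(x_k)g(x_k)$. The class $\mathcal H$ of real-valued voters is symmetric, its restriction to the sample is closed, and $\|h\|\le1$ for every voter. Fix $1<p<\infty$ and $\lambda>0$, and let $q=p/(p-1)$.

Starting from $r_0=y$, round $n$ of *re-weighted QuadBoost-$L_p$* has two steps.

1. Append to the ensemble a voter $h_n\in\mathcal H$ maximizing $\langle r_{n-1},h\rangle$.
2. With $\mathbf h=(h_1,\dots,h_n)$, let $\alpha\in\mathbb R^n$ minimize $\|y-\alpha\cdot\mathbf h\|^2+\lambda\|\alpha\|_p^p$. Call the minimum $V_n$, and set $r_n=y-\alpha\cdot\mathbf h$.

Step 1 is the selection rule of [1]. For $p=2$, Step 2 is the re-weighting rule of [1, Section 3.1] iterated to convergence. A voter may be selected several times, and each copy has its own weight, as in the class $\mathcal C_p^n(\mathcal H)$ of [1]. This convention matters: without it, a run on a finite class would end at ordinary $L_p$-penalized regression.

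Projecting $y$ onto the span of $\mathcal H$ shifts the objective by a constant and leaves the run unchanged. We therefore assume that $y$ is a nonzero element of that span, and define
$$B=\min\Big\{\|\beta\|_1:\ y=\sum_i\beta_ig_i,\ g_i\in\mathcal H\Big\}.$$

Let $\varphi(u)=\frac{p\lambda}2|u|^{p-1}\operatorname{sgn}(u)$, and write
$$a_n=\max_{h\in\mathcal H}\langle r_n,h\rangle,\qquad t_n=\varphi^{-1}(a_n),\qquad W_n=\langle r_n,y\rangle .$$
We call $\langle r_n,h\rangle$ the *correlation* of $h$. The optimality conditions of Step 2 give
$$\langle r_n,h_j\rangle=\varphi(\alpha_j)\quad\text{and hence}\quad|\alpha_j|\le t_n\qquad(j\le n).\tag{1}$$
Multiplying by $\alpha_j$, summing, and using the definition of $B$, we get
$$0<W_n=\|r_n\|^2+\tfrac{p\lambda}{2}\|\alpha\|_p^p\le Ba_n .\tag{2}$$
In particular, $W_n$ lies between $V_n$ and $\frac p2V_n$. Hölder's inequality gives
$$\|\alpha\|_1^p\le\Phi_n^p\le n^{p-1}V_n/\lambda .\tag{3}$$
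Finally, $V_n$ is nonincreasing from $V_0=\|y\|^2$, and convexity gives, for every $b>0$,
$$V_{n+1}^{-b}-V_n^{-b}\ge b\,V_n^{-b-1}(V_n-V_{n+1}).\tag{4}$$

The next lemma says that a round makes more progress when its voter is close to a small combination of earlier ones. For $\lambda=0$, this idea is central to [10].

**Lemma 1.** *For all $t\ge0$, we have $V_n-V_{n+1}\ge2ta_n-\lambda t^p-t^2$. If $p\ge2$, $0\le t\le t_n$, and $c\in\mathbb R^n$ satisfies $\|c\|_2\le1$, then, with $A=p^22^p$,*
$$V_n-V_{n+1}\ge2ta_n-\lambda t^p-t^2\|h_{n+1}-c\cdot\mathbf h\|^2-A\lambda t_n^{p-2}t^2\|c\|_2^2 .$$

*Proof.* For the first claim, evaluate the objective of round $n+1$ at $(\alpha,t)$. For the second, evaluate it at $(\alpha-tc,t)$. The quadratic loss changes by
$$-2ta_n+2t\sum_jc_j\langle r_n,h_j\rangle+t^2\|h_{n+1}-c\cdot\mathbf h\|^2 .$$
By (1) and Taylor's formula on $[-2t_n,2t_n]$, the penalty changes by at most
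$$\lambda t^p-2t\sum_jc_j\varphi(\alpha_j)+A\lambda t_n^{p-2}t^2\|c\|_2^2 .$$
The two sums cancel by (1). ∎

By (3), the following theorem bounds the training loss, the $L_1$ norm and the complexity $\Phi_n$ at once. The constants $c_p$ and $C_p$ depend only on $p$.

**Theorem 1.** *The following hold for every run and every $n\ge1$.*

*(a) If $p\le2$, then*
$$\frac{n^{p-1}V_n}{\lambda}\le B^p+\frac{B^2n^{p-2}}{(p-1)\lambda}.$$

*(b) If $p\ge2$, then, with $\tau_n=2^{-n/(4m)}$,*
$$\frac{n^{p-1}V_n}{\lambda}\le C_p\Big(B^p+\frac{B^2n^{p-2}\tau_n}{\lambda}\Big).$$

*(c) If $\mathcal H=\mathcal H_0\cup-\mathcal H_0$ for a class $\mathcal H_0$ of $\pm1$-valued voters of VC dimension at most $d$, where $d\ge1$, then (b) also holds with $\tau_n=n^{-1/d}$.*

*Proof.* (a) Here (2) gives $2a_n\ge pV_n/B$. Lemma 1 with $t=B/(n+1)$ then yields
$$V_{n+1}\le\Big(1-\frac p{n+1}\Big)V_n+\frac{\lambda B^p}{(n+1)^p}+\frac{B^2}{(n+1)^2}.$$
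We must show $V_n\le\lambda B^pn^{1-p}+B^2/((p-1)n)$. Taking $n=0$ in the recursion proves this for $V_1$. For $n\ge1$ the coefficient of $V_n$ is nonnegative, and the induction step follows from
$$\Big(1-\frac p{n+1}\Big)n^{1-p}\le\frac n{(n+1)^p},\qquad\frac{n+1-p}{n}+\frac{p-1}{n+1}\le1 .$$
The first of these is Bernoulli's inequality.

(b) Call $h_{k+1}$ *$\tau$-redundant* if $\|h_{k+1}-\sum_{j\le k}c_jh_j\|^2\le\tau$ for some $c$ with $\|c\|_2\le1$. For such a voter and $0\le t\le t_k$, Lemma 1 gives a decrease of at least $2ta_k-t^2(\tau+2A\lambda t_k^{p-2})$. The maximizer of this quadratic is at most $pt_k/(4A)\le t_k$. Since $a_k\ge V_k/B$ by (2), we obtain
$$V_k-V_{k+1}\ge\frac{a_k^2}{\tau+2A\lambda t_k^{p-2}}\ge c_p\min\Big\{\frac{V_k^2}{\tau B^2},\ \frac{\lambda^{1-q}V_k^q}{B^q}\Big\}.$$
Suppose that at least half of the first $n$ voters are $\tau$-redundant. Then one of the two terms is the minimum at least $n/4$ times. Applying (4) with $b=1$ or $b=q-1$ accordingly gives
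$$V_n\le C_p\big(\tau B^2/n+\lambda B^pn^{1-p}\big).$$

To find a suitable $\tau$, we use the determinant argument familiar from linear bandits [11]. Let $G$ be the Gram matrix of $h_1,\dots,h_n$, and let $e_j$ be the standard basis of $\mathbb R^n$. Gram–Schmidt applied to the vectors $(\tau^{-1/2}h_j,e_j)$ gives
$$\det(I+G/\tau)=\prod_{k=0}^{n-1}(1+\ell_k),\qquad\ell_k=\min_c\Big\{\|c\|_2^2+\tau^{-1}\Big\|h_{k+1}-\sum_{j\le k}c_jh_j\Big\|^2\Big\}.$$
The matrix $G$ has rank at most $m$ and trace at most $n$. Hence the determinant is at most $(1+x/\tau)^m$, where $x=n/m$. For $\tau=3\cdot2^{-x/4}$ this is at most $2^{n/2}$, because $2^{x/4}-2^{-x/4}\ge x/3$. So $\ell_k\le1$ for at least $n/2$ indices, and the corresponding voters are $\tau$-redundant.

(c) Take $\tau=32e^2n^{-1/d}$. If $\tau\ge1$, every voter is redundant. Otherwise, the non-redundant voters have representatives in $\mathcal H_0$ that pairwise disagree on more than a fraction $\tau/4$ of the sample. By Haussler's theorem [12], at most $e(d+1)(2e/\epsilon)^d$ members of $\mathcal H_0$ pairwise disagree on more than a fraction $\epsilon$. For $\epsilon=\tau/4$, this number is at most $n/2$. ∎

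Thus $\Phi_n\le(1+o(1))B$ for $p<2$, and $\Phi_n\le B\sqrt{1+1/\lambda}$ for $p=2$, independently of the sample size. For $p>2$ and fixed $B$ and $\lambda$, the bound on $\Phi_n$ grows like $n^{1-2/p}$, peaks when $n$ is of order $m$, and is back to $O(1)$ once $n\ge8pm\log_2m$.

### 2.1 Letting the algorithm run forever

In the limit, the dependence on $p$ and $\lambda$ disappears.

**Theorem 2.** *For every sample, every $1<p<\infty$, every $\lambda>0$ and every run, we have $r_n\to0$ and*
$$\lim_{n\to\infty}\Phi_n=\lim_{n\to\infty}\|\alpha\|_1=B .$$

*Proof.* Theorem 1 gives $V_n\to0$, so $r_n\to0$ and $a_n\to0$. The least $L_1$ norm of a representation is a norm on the finite-dimensional span of $\mathcal H$. By its continuity, $\liminf\|\alpha\|_1\ge B$. In view of (3), it suffices to prove $\limsup n^{p-1}V_n\le\lambda B^p$. Theorem 1(a) gives this for $p<2$, so let $p\ge2$.

From some round on, the span $L$ of the selected voters is constant, and $K_n=\sum_{j\le n}\langle\cdot,h_j\rangle h_j$ is invertible on $L$. Put $c_j=\langle K_n^{-1}h_{n+1},h_j\rangle$. Then
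$$c\cdot\mathbf h=h_{n+1},\qquad\det K_{n+1}=(1+\|c\|_2^2)\det K_n .$$
Fix a small $\epsilon>0$. Since $\det K_n\le n^m$, all but $O(\log N)$ of the first $N$ rounds have $\|c\|_2^2\le\epsilon$. In these rounds, Lemma 1 with $t=t_n$ gives
$$V_n-V_{n+1}\ge(p-1-A\epsilon)\lambda t_n^p .$$

The map $r\mapsto\max_h\langle r,h\rangle$ is also a norm on the span of $\mathcal H$, so $\|r_n\|^2=O(a_n^2)=o(a_n)$. By (2), $\frac p2V_n\le(1+o(1))Ba_n$, that is,
$$t_n^p\ge(1-o(1))\big(V_n/(\lambda B)\big)^q .$$
We now apply (4) with $b=q-1$ and use $(p-1)(q-1)=1$. Each of the above rounds increases $V_n^{1-q}$ by at least $(1-A\epsilon-o(1))\lambda^{1-q}B^{-q}$, and no round decreases it. Summing and letting $\epsilon\to0$ gives $\liminf V_n^{1-q}/n\ge\lambda^{1-q}B^{-q}$, which is the required bound. ∎

In particular, on a finite class, the weights obtained by merging copies approach the set of minimum $L_1$ norm least-squares solutions. For $p=2$, the algorithm reaches this set by solving nothing but ridge regressions with a fixed parameter.

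## 3 Worst-Case Ensembles

We now show that the overshoot allowed by Theorem 1 does occur. It affects the $L_1$ norm itself, and it occurs with linearly independent voters, so it is not an artefact of Hölder's inequality or of counting copies.

**Theorem 3.** *Fix $\lambda>0$.*

*(a) Let $p=2$ and $1<\Gamma<\sqrt{1+1/\lambda}$. For every large enough $B$ and every $m\ge3$, there are a class with parameter $B$ and a run such that $\|\alpha\|_1\ge(\Gamma-\epsilon_n)B$ at all rounds $n\le m-2$. Here $\epsilon_n\to0$ and does not depend on $m$.*

*(b) Let $p>2$ and $B>1$. There is $c>0$ such that, for every $m\ge3$, there are a class with parameter $B$ and a run such that $\|\alpha\|_1\ge cn^{1-2/p}$ at all rounds $n\le m-2$.*

Both parts use a chain of voters that have little correlation with the labels. Each one is selected because it cancels noise left by its predecessors. For $\rho=0$ below, the noise has the tridiagonal Gram matrix of Nesterov's worst-case quadratic [13].

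Let $N=m-2$, $\sigma^2=1-B^{-2}$ and $0\le\rho<1$. Choose $v_0,\dots,v_N$ orthogonal to $y$ with
$$\langle v_i,v_j\rangle=\frac{\sigma^2\rho^{|i-j|}}{2(1-\rho)},$$
where $0^0=1$. Given numbers $1/B=\theta_1\ge\theta_2\ge\dots>0$, put
$$z_j=v_j-v_{j-1},\qquad h_j=\theta_jy+z_j,\qquad\mathcal H=\pm\{y/B,\,h_1,\dots,h_N\}.$$
The listed voters have norm at most $1$ and are linearly independent, so the parameter of this class is $B$. The Gram matrix $Z$ of the $z_j$ has entries
$$Z_{ii}=\sigma^2,\qquad Z_{ij}=-\tfrac12\sigma^2(1-\rho)\rho^{|i-j|-1}\quad(i\ne j).$$
Its leading $n\times n$ block $Z_n$ has nonpositive off-diagonal entries and nonnegative row sums. This gives a comparison principle, with all operations taken coordinatewise:
$$\varphi(u)+Z_nu\le\varphi(u')+Z_nu'\quad\Longrightarrow\quad u\le u'.\tag{5}$$
Indeed, the hypothesis fails at any coordinate where $u-u'$ has a positive maximum.

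**Lemma 2.** *Suppose the ensemble is $(h_1,\dots,h_n)$ with $n\le N$. Then*
$$W_n=1-\sum_{j\le n}\theta_j\alpha_j,\qquad\varphi(\alpha)+Z_n\alpha=W_n(\theta_1,\dots,\theta_n),\qquad\alpha\ge0 .$$
*If $n<N$ and $\langle r_n,h_{n+1}\rangle\ge W_n/B$, then $h_{n+1}$ has maximal correlation. This condition holds whenever $\theta_{n+1}=1/B$.*

*Proof.* The formula for $W_n$ is immediate, and $\langle r_n,h_i\rangle=\theta_iW_n-\sum_{j\le n}Z_{ij}\alpha_j$ for every $i$. So (1) gives the second equation. Comparing $\alpha$ with the constant vectors $0$ and $\varphi^{-1}(W_n/B)$ by (5) shows that $\alpha\ge0$ and that the selected voters have correlation in $[0,W_n/B]$. The voter $y/B$ has correlation $W_n/B$. For $i>n$, the correlation $\theta_iW_n+\sum_j|Z_{ij}|\alpha_j$ is positive and nonincreasing in $i$. The remaining claims follow. ∎

**Proof of Theorem 3(a):** Here $\varphi(u)=\lambda u$. Define
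$$u^{(n)}=(\lambda I+Z_n)^{-1}\mathbf 1,\qquad\chi_n=1+\sum_{j\le n}|Z_{n+1,j}|\,u^{(n)}_j .$$
These quantities do not depend on $m$ and are defined for all $n$. By (5), $u^{(n)}\ge0$. Since $Z$ is Toeplitz, the last $n$ coordinates of $u^{(n+1)}$ form a vector $u$ with $(\lambda I+Z_n)u\ge\mathbf 1$. So they dominate $u^{(n)}$, and $\chi_n$ is nondecreasing.

The Cauchy–Schwarz inequality and block inversion give
$$\frac{n^2}{\lambda n+\|v_n-v_0\|^2}\le\mathbf 1^{\top}(\lambda I+Z_n)^{-1}\mathbf 1=\sum_{k=0}^{n-1}\frac{\chi_k^2}{s_k},$$
where the Schur complements are
$$s_k=\min_c\Big\{\lambda(1+\|c\|_2^2)+\Big\|z_{k+1}-\sum_{j\le k}c_jz_j\Big\|^2\Big\}.$$
The vector $v_{k+1}-\rho v_k$ is orthogonal to $v_0,\dots,v_k$ and has squared norm $\sigma^2(1+\rho)/2$. Thus $s_k\ge\lambda+\sigma^2(1+\rho)/2$. As $\|v_n-v_0\|$ is bounded, it follows that
$$\lim_n\chi_n^2\ge1+\frac{\sigma^2(1+\rho)}{2\lambda}.$$
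For $B$ large and $\rho$ close to $1$, we can therefore choose $n_0\ge1$ with $\chi_{n_0}\ge\Gamma$.

Set $\theta_j=1/B$ for $j\le n_0$, and $\theta_j=1/(\Gamma B)$ afterwards. If the ensemble is $(h_1,\dots,h_n)$, then (5) gives $\alpha\ge W_nu^{(n)}/(\Gamma B)$. For $n\ge n_0$, this implies
$$\langle r_n,h_{n+1}\rangle\ge\frac{W_n\chi_n}{\Gamma B}\ge\frac{W_n}B .$$
By Lemma 2 and induction, selecting $h_1,\dots,h_N$ in order is a run. Along it,
$$1-W_n\le\frac{\|\alpha\|_1}{\Gamma B}+\frac{n_0\|\alpha\|_\infty}{B}.$$
By Theorem 1(a), both $W_n=V_n$ and $\|\alpha\|_\infty\le\sqrt{V_n/\lambda}$ tend to $0$ uniformly in $m$. ∎

**Proof of Theorem 3(b):** Take $\rho=0$, $\kappa=\sigma^2/2$, and
$$\theta_j=\min\{1/B,\ Kj^{-(1-2/p)}\},$$
with $K\ge10$ to be fixed. Suppose that the first $n<N$ rounds have selected $h_1,\dots,h_n$. By Lemma 2, we need only treat the case $\theta:=\theta_{n+1}<1/B$, in which $n\ge1$. Theorem 1(b) and (2) give $V_n\le W_n\le C_1/n$, where $C_1$ depends only on $p$, $\lambda$ and $B$.

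Let $\ell=\lceil4/(B\theta)\rceil$, so that $\ell\le5/(B\theta)\le n$. Define $u\in\mathbb R^n$ by
$$u_{n+1-i}=\frac{\theta W_n}{4\kappa}\,i\,\max\{\ell+1-i,\,0\}\qquad(1\le i\le n).$$
We have $(Z_nu)_j=\kappa(2u_j-u_{j-1}-u_{j+1})$, with $u_0=u_{n+1}=0$. This equals $\theta W_n/2$ where $u_j>0$, and it is nonpositive elsewhere. Also $\|u\|_\infty\le C_2W_n/\theta$, with $C_2$ depending only on $B$. Hence $\varphi(u)\le\theta W_n/2$ provided that
$$p\lambda C_2^{p-1}W_n^{p-2}\le\theta^p=K^p(n+1)^{-(p-2)} .$$
Since $W_n\le2C_1/(n+1)$, one large $K$ ensures this for every $n$. Now (5) gives $\alpha\ge u$, so
$$\langle r_n,h_{n+1}\rangle\ge\kappa u_n=\theta W_n\ell/4\ge W_n/B .$$
Thus selecting $h_1,\dots,h_N$ in order is a run.

For $n\ge2C_1$, we have $\sum_j\theta_j\alpha_j=1-W_n\ge\frac12$. The early voters contribute little to this sum. By Hölder's inequality,
$$\sum_{j\le\delta n}\theta_j\alpha_j\le K\Big(\sum_{j\le\delta n}j^{-\frac{p-2}{p-1}}\Big)^{1/q}\Big(\frac{C_1}{\lambda n}\Big)^{1/p}\le C_3\delta^{1/p},$$
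which is at most $\frac14$ for a small constant $\delta$. The remaining voters contribute at least $\frac14$, so $\|\alpha\|_1\ge(\delta n)^{1-2/p}/(4K)$. In the finitely many rounds $n<2C_1$, the weights are nonzero and independent of $m$, so decreasing $c$ covers these rounds too. ∎

### 3.1 Ensembles of classifiers

For classifiers of VC dimension $d$, Theorem 1 keeps $\Phi_n$ bounded up to $p=2+1/d$. Both this threshold and the growth rate above it are exact.

**Theorem 4.** *Let $d\ge1$, $p>2+1/d$ and $\lambda>0$. There is $c>0$ such that, for arbitrarily large $n$, some sample and some class as in Theorem 1(c) have $B\le3$ and $\Phi_n\ge cn^{1-(2+1/d)/p}$ in every run.*

*Proof.* Let $\Pi$ be the projective space of dimension $d$ over a field with $Q$ elements, where $Q$ is large. It has $N=\Theta(Q^d)$ points and $N$ hyperplanes. Each hyperplane contains a fraction $\pi=O(1/Q)$ of the points, and two hyperplanes share $\pi N-Q^{d-1}$ points.

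The sample consists of $\Pi$ and $N$ copies of each of two further points $x_1$ and $x_2$. All labels are $+1$. For $i=1,2$, the classifier $g_i$ errs exactly at $x_i$. For each hyperplane $P$, the classifier $g_P$ errs exactly on $\Pi\setminus P$. Let $\mathcal H_0$ consist of $-g_1$, $-g_2$ and all the $g_P$.

Only one member of $\mathcal H_0$ is negative at $x_i$. So a shattered set with at least two points lies in $\Pi$, where it must be linearly independent and contained in a hyperplane. The VC dimension is therefore at most $d$. Moreover, $y=(1-\pi)(g_1+g_2)+\frac1N\sum_Pg_P$, so $B\le3$.

At round $k$, write the ensemble as $w_1g_1+w_2g_2+\sum_Pw_Pg_P$, and put $w=\sum_Pw_P$. Its values at $x_1$ and $x_2$ and its mean on $\Pi$ are
$$w-w_1+w_2,\qquad w+w_1-w_2,\qquad w_1+w_2-(1-2\pi)w .$$
Each is within $\sqrt{3V_k}$ of $1$. Hence
$$w=1+O(\sqrt{V_k}),\qquad w_1=1-\pi+O(\sqrt{V_k}).\tag{6}$$
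The variance of the ensemble on $\Pi$ is $\frac{4Q^{d-1}}N\big(\sum_Pw_P^2-w^2/N\big)$. At round $n=\lfloor N/2\rfloor$, at most $N/2$ of the $w_P$ are nonzero, so $\sum_Pw_P^2\ge2w^2/N$. Also $V_n=o(1)$ by Theorem 1. With (6), this gives $V_n=\Omega(n^{-1-1/d})$.

Let $\nu$ be the number of copies of $\pm g_1$ at round $n$. By (6), $\nu\ge1$, and by (1) the copies always share $w_1$ equally. If $\nu\ge2$, let the last copy be selected in round $k+1$. Then (1), (2) and (6) give
$$V_n/3\le V_k/3\le a_k=O\big((\nu-1)^{1-p}\big).$$
So $\nu^{1-p}=\Omega(V_n)$, which also holds if $\nu=1$. At round $n$, we conclude that $\|\alpha\|_p^p\ge\nu^{1-p}|w_1|^p=\Omega(n^{-1-1/d})$. Multiplying by $n^{p-1}$ proves the theorem. ∎

## 4 Consequences for Early Stopping

A large complexity term only weakens a guarantee, so it remains to ask whether the majority vote can really deteriorate. Let the examples be drawn independently from a distribution $D$, and let $\mathrm{err}_n$ be the true zero-one loss after round $n$. We keep the assumptions of Section 2 on almost every sample. We call the problem *$(B_0,R)$-realizable* if

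- $y=\sum_i\beta_ig_i(x)$ almost surely, for some voters $g_i$ and weights with $\|\beta\|_1\le B_0$, and
- the Rademacher complexity satisfies $\mathcal R_m(\mathcal H)\le R/\sqrt m$.

**Theorem 5.** *(a) For every $(B_0,R)$-realizable problem, with probability at least $1-\delta$, all rounds $n\ge1$ satisfy*
$$\mathrm{err}_n\le C\big(n^{-\min\{1,p-1\}}+m^{-1/2}+m^{1/2-2/p}\big)+\sqrt{\frac{\log(2/\delta)}{2m}},$$
*where $C$ depends only on $p,\lambda,B_0,R$. The term $m^{1/2-2/p}$ can be omitted for $n\ge8pm\log_2m$.*

*(b) Let $p>4$ and $\lambda>0$. For every large $m$, there are a $(60,2)$-realizable problem and a tie-breaking rule for which the following holds with probability at least $0.9$. We have $\mathrm{err}_n=0$ for $1\le n\le2m/5$, but some later round $n=O(m)$ has zero training error and $\mathrm{err}_n\ge1/4$.*

*Proof.* (a) We use the standard Rademacher bound that underlies [1, Theorem 1], applied to the clipped quadratic loss. For fixed $\Lambda$, with probability at least $1-\delta/2$, every ensemble with $\|\alpha\|_1\le\Lambda$ has true error at most
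$$\|y-\alpha\cdot\mathbf h\|^2+4\Lambda\mathcal R_m(\mathcal H)+\sqrt{\log(2/\delta)/(2m)} .$$
By Theorem 1, the first term is $O(n^{-\min\{1,p-1\}})$. The same theorem lets us take $\Lambda=O(1+m^{1-2/p})$ for all rounds, and $\Lambda=O(1)$ for all $n\ge8pm\log_2m$. A union bound over these two radii proves the claim.

(b) Let $x$ be uniform on $[0,1]$ and let $y=1$. Split $[0,1]$ into quarters $I_+,I_-,I_0,I_1$, and put
$$s=\mathbb 1_{I_+}-\mathbb 1_{I_-},\qquad f=1+m^{-1/2}\,\mathbb 1_{I_1}.$$
The voters are, up to sign,
$$g=\frac1{60},\qquad g'=\frac{1+2s}{30},\qquad h_x=\frac{f+\sqrt m\,\mathbb 1_{\{x\}}}2\quad(x\in I_+\cup I_-).$$
The sample points are almost surely distinct, so for large $m$ all voters have empirical norm at most $1$. We have $y=60g$. Bounding the contributions of $g$, $g'$, $f/2$ and the spikes separately gives $\mathcal R_m(\mathcal H)\le2/\sqrt m$.

Call $h_x$ *visible* if $x$ is in the sample, and let $N$ be the number of visible voters. Ties between them are broken in sample order. We condition on the event that each quarter contains at least $m/5$ sample points and that $|\sum_{i\le k}s(x_i)|\le3\sqrt m$ for all $k$. By Kolmogorov's inequality, this event has probability at least $17/18-o(1)$.

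*The first $N$ rounds select the visible voters.* Suppose that the first $k\le N$ of them form the ensemble. By symmetry they have a common weight $t$, which is positive since they are positively correlated with $y$. (Put $t=0$ if $k=0$.) In particular, $\mathrm{err}_k=0$ when $k\ge1$. Let $u=kt/2$ and $\omega=1-u$, and let $\pi_1$ be the fraction of the sample in $I_1$. Then
$$0<W_k=\omega-u(1+\pi_1)/\sqrt m .$$
So $\omega>0$, the residual $\omega-u/\sqrt m$ on $I_1$ is positive, and $\langle r_k,f\rangle\ge W_k$.

If $k<N$, each unselected visible voter has correlation
$$a=\tfrac12\big(\langle r_k,f\rangle+\omega/\sqrt m\big).$$
The invisible voters have correlation $\frac12\langle r_k,f\rangle\in(0,a)$, and the selected ones have correlation $a-t/4=\varphi(t)\in(0,a)$. It follows that $W_k$, $\omega/\sqrt m$ and $t/2$ are all at most $2a$. The bound on the partial sums then gives
$$|\langle r_k,s\rangle|\le3(\omega/\sqrt m+t/2)\le12a .$$
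Therefore $|\langle r_k,g'\rangle|\le26a/30$ and $|\langle r_k,g\rangle|\le a/30$, and the next visible voter is selected.

*Afterwards, $\pm g$ is not selected while $V_n\ge1/(500m)$.* Suppose otherwise for some $n\ge N$, so that $a_n=W_n/60$. On the sample, $f/2$ coincides with an invisible voter, so $|\langle r_n,f\rangle|\le2a_n$. Also on the sample,
$$s=m^{-1/2}\sum_{h_x\text{ visible}}s(x)\,(2h_x-f).$$
Using (1), Hölder's inequality and $V_n\le W_n$, we obtain
$$|\langle r_n,s\rangle|\le\frac{p\lambda}{\sqrt m}\sum_{j\le N}|\alpha_j|^{p-1}+6a_n\le\Big(p(500\lambda)^{1/p}m^{2/p-1/2}+\frac1{10}\Big)W_n .$$
Since $p>4$, this is at most $W_n/5$ for large $m$. But then $\langle r_n,g'\rangle\ge W_n/50>a_n$, a contradiction.

*The first round with $V_n<1/(500m)$ overfits.* By Theorem 1, this round satisfies $n=O(m)$. Every sample residual is smaller than $1$ in absolute value, so the training error is zero. The ensemble does not contain $\pm g$, so outside a finite set it equals $uf+w(1+2s)$ for some reals $u$ and $w$. Its residuals on $I_0$ and $I_1$ are
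$$1-u-w\qquad\text{and}\qquad1-u-w-u/\sqrt m .$$
Each has absolute value at most $\sqrt{5V_n}<0.1/\sqrt m$. Hence $|u|\le0.2$, $u+w\le1.1$ and $w\ge0.7$. Almost everywhere on $I_-$, the ensemble equals $(u+w)-2w<0$. Thus $\mathrm{err}_n\ge1/4$, which also forces $n>N\ge2m/5$. ∎

The constant labels are only a convenience, since multiplying the labels and all voters by a fixed sign function changes nothing. For $p<4$, part (a) makes every stopping rule with $n\to\infty$ consistent. For $p>4$, the error can peak when the number of voters is of the order of the sample size, much as in double descent [14]. Part (a) shows that running longer removes this peak.

## 5 Conclusion

Re-weighted QuadBoost-$L_p$ drives the complexity term of its own risk bound to the smallest value compatible with a least-squares fit, for every $1<p<\infty$. The overshoot along the way is bounded independently of the sample size exactly when $p\le2$, or $p\le2+1/d$ for classifiers of VC dimension $d$. On realizable problems with Rademacher complexity $O(m^{-1/2})$, it is harmless for $p<4$ and can cause constant error for $p>4$.

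These results have three limits. With noisy labels, $B$ can itself grow with $m$, so early stopping may still be needed. The constructions of Theorems 3 and 5(b) use real-valued voters that depend on $m$ and are bounded in empirical norm rather than pointwise. Finally, we have not treated the box-constrained variant $p=\infty$.
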